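# Model Complexity When Hidden States Do Not Forget: A Nyquist Law for Next-Token Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Wang and Huang model head tuning of an autoregressive language model as least squares on one trajectory of a Gaussian hidden Markov model, tested on the token that follows the training text. They allow any transition matrix and predict the usual double descent curve. We ask what happens when the transition matrix is orthogonal, so that the hidden state forgets nothing, and the state dimension $d$, model size $p$ and text length $n$ are proportional.

The risk is then a power of $n$, and we determine the exponent. Let $\rho$ be the density of the eigenvalues on the unit circle, and let $\alpha$ be the fraction of frequencies at which $d\rho>n$. With a random representation, the risk per coordinate is $n^{1+o(1)}$ below the critical model size $p_*=\int\min(n,d\rho)$, and $n^{\alpha+o(1)}$ above it, on both sides of the interpolation threshold. Whenever $0<\alpha<1$, the critical size is smaller than both $n$ and $d$. No predictor has a better exponent, even if it sees the hidden states and knows the eigenvalues. Over all orthogonal transitions, the minimax risk is $n^{\min(d/n,1)+o(1)}$.

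## 1 Introduction

Head tuning freezes a pre-trained network and fits a linear map on its output. To study how the width of the network affects this procedure, Luo, Wang and Huang (2024) use a linear Gaussian hidden Markov model (HMM). Their head is fitted on $n$ consecutive tokens and evaluated on the next one. They conclude that the risk is proportional to $\gamma/(1-\gamma)$ when $\gamma=p/n<1$, that it descends after $p=n$, and that the first descent of the double descent curve is degenerate.

Two features of their formulation are unusual in the study of double descent. The chain starts from $N(0,I)$ with no stability condition, so its covariance can grow with time. The test token also belongs to the training trajectory. Together they suggest a question: *if the hidden state forgets nothing, how well can the next token be predicted, and how large a model does it take?* We study orthogonal transition matrices, under which every past innovation keeps its norm forever.

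The answer depends on a count made separately at each frequency. A text of length $n$ has about $n\mu(I)$ Fourier modes in a band $I$ of relative width $\mu(I)$. The transition matrix has about $d\int_I\rho\,d\mu$ eigenvalues there. Call the band *saturated* if the eigenvalues outnumber the modes, that is, if their density exceeds the Nyquist rate. We prove three things.

1. The exponent of the best achievable risk is the fraction $\alpha$ of saturated frequencies.
2. The least squares head attains this exponent once $p$ exceeds the sum, over bands, of the smaller of the two counts. Below that size its exponent is that of always predicting zero.
3. The worst exponent over orthogonal matrices is $\min(d/n,1)$. In particular, no fixed number of tokens per hidden dimension keeps the risk bounded.

### Related Work

**Double descent.** The phenomenon was named by Belkin et al. (2019), and Hastie et al. (2022) computed the risk for independent samples. For dependent samples, Nakakita and Imaizumi (2022) give benign overfitting bounds. Atanasov et al. (2024) and Moniri and Hassani (2024) give limiting formulas for separable space-time covariance, and Lahiry and Tieplova (2026) study ridge regression with time series covariates. The closest of these is Atanasov et al., who allow the test point to be correlated with the training set. Moniri and Hassani observe that dependence can move the peak, and Huang et al. (2026) relate multiple descent to the zero pattern of the design. Our design is nonstationary and nonseparable, and its singular values lie on two scales, $\sqrt n$ and $n$. The risk generally has no finite limit.

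**Marginally stable systems.** Simchowitz et al. (2018) identify an orthogonal transition matrix to operator norm error $O(d\log d/n)$ once $n\gtrsim d\log d$. They also prove lower bounds by packing the orthogonal group. An operator norm error of constant size, however, bounds our risk only by $O(n)$, which is trivial. Ghai et al. (2020) obtain regret bounds, polynomial in the dimension, by writing the current state as a small combination of past states. Theorem 1 determines the exponent of the cost of such a combination in our model. Tu et al. (2022) study risk on fresh trajectories, and Ing and Wei (2005) study same-realization prediction for stationary scalar series. To our knowledge, the exponents and the critical model size below are new.

**Techniques.** Comparing a density of frequencies with the length of a time window goes back to Landau (1967). Our use of Jensen's formula follows the Szegő–Kolmogorov theory of prediction. The quadratic form in Lemma 2 is essentially the local Dirichlet integral of Richter and Sundberg (1991). Balancing nets against small-ball probabilities is standard for singular values (Litvak et al., 2005), and Appendix D uses random rounding as in Livshyts (2021).

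## 2 Formulations and Notation

**Data distribution.** Let $A\in O(d)$, and let $\varepsilon_0,\varepsilon_1,\dots$ be independent $N(0,I_d)$ row vectors. The hidden states and targets are
$$z_0=\varepsilon_0,\qquad z_t=z_{t-1}A+\varepsilon_t,\qquad y_t=z_tA+\xi_t .$$
All results hold under either of two conventions:

- The $\xi_t$ are independent $N(0,I_d)$ vectors, independent of the chain.
- $\xi_t=\varepsilon_{t+1}$, so that $y_t=z_{t+1}$ is literally the next token.

**Model setting.** The frozen representation is $x_t=z_tW+u_t\in\mathbb R^p$. The entries of $W\in\mathbb R^{d\times p}$ are $N(0,1/d)$, and $u_t\sim N(0,I_p)$, all independent of each other and of the data. Let $X$ and $Y$ have rows $x_t$ and $y_t$ for $0\le t<n$. The head is
$$\widehat B=(X^TX)^+X^TY .$$
The risk of a prediction $\hat y$ of $y_n$ is its squared error per coordinate, averaged over $\xi_n$:
$$R(\hat y)=1+\frac1d\,|\hat y-z_nA|^2 .$$
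Put $R_p=R(x_n\widehat B)$. An oracle that knows $A$ and $z_n$ has risk $1$, and the prediction $0$ has risk about $n$.

A *predictor* is any measurable function of $z_0,\dots,z_n$, $y_0,\dots,y_{n-1}$ and independent auxiliary randomness. This includes the head above, as well as nonlinear and multilayer heads.

**Notation.** Throughout, $d/n\to\delta\in(0,\infty)$ and $p/n\to\gamma\in(0,\infty)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The measure $\mu$ is the uniform probability measure on $[0,\pi]$.

The matrix $Z_N$ has rows $z_0,\dots,z_{N-1}$, and we abbreviate $Z=Z_n$ and $\bar Z=Z_{n+1}$. The matrix $\Xi$ has rows $\xi_0,\dots,\xi_{n-1}$. Time coordinates are indexed from $0$. The eigenvalues of $A$ are $\zeta_j$, with angles $\theta_j=|\arg\zeta_j|\in[0,\pi]$.

"W.h.p." means with probability tending to one. We write $Q\doteq n^a$ if $\log Q/\log n\to a$ in probability. Positive constants $c,C$ do not depend on $n$.

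**Remark.** This is the model of Luo, Wang and Huang with unit noise variances, an orthogonal $A$ and a random $W$. As in their numerical examples, $d$ is comparable to $n$. The law of $W$ plays no role in Theorems 1 and 4.

## 3 Analysis

We first reduce the risk to an extremal problem and find its exponent. We then treat $p<n$ and $p>n$, and finally compare the head with arbitrary predictors.

### 3.1 Foundational Preparation

The head predicts a linear combination of its training targets: $x_n\widehat B=w^TY$ with $w^T=x_nX^+$. Define
$$K=I_{n+1}+\frac1d\bar Z\bar Z^T,\qquad D_n=1+z_n\,(dI+Z_n^TZ_n)^{-1}z_n^T .$$

**Lemma 1.** *For $w\in\mathbb R^n$ put $v=(-w,1)\in\mathbb R^{n+1}$. Then*
$$w^TY-z_nA=-v^T\bar ZA+w^T\Xi. \tag{1}$$
*W.h.p., $R(w^TY)\le C\,v^TKv$ for all $w$ simultaneously. Moreover, $\min_w v^TKv=D_n$.*

*Proof.* Identity (1) follows from $Y=ZA+\Xi$. The bound follows from $\|\Xi\|\le C\sqrt n$. Minimizing $v^TKv=1+|w|^2+|z_n-w^TZ|^2/d$ is a ridge regression problem, and its value is $D_n$. ∎

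Our assumption asks the eigenvalues to have a density on a scale slightly coarser than $1/d$.

**Assumption 1.** There are integers $J=J(d)$ with $J=o(d)$ and $J=d^{1-o(1)}$ for which the following holds. Partition $[0,\pi]$ into equal intervals $I_1,\dots,I_J$. Let $k_b=\#\{j:\theta_j\in I_b\}$, and let $\rho_d=Jk_b/d$ on $I_b$.

(1) The functions $\rho_d$ are uniformly bounded and converge in $L^1(\mu)$ to a density $\rho$.

(2) $\mu\{\delta\rho=1\}=0$.

Part (1) holds, for instance, when the rotation angles of $A$ are the quantiles of a bounded density. Part (2) excludes at most countably many values of $\delta$.

**Definition 1.** The saturated set, its measure, and the critical ratio are
$$S=\{\delta\rho>1\},\qquad \alpha=\mu(S),\qquad \gamma_*=\int\min(1,\delta\rho)\,d\mu .$$

Under Assumption 1, $\gamma_*<1$ exactly when $\alpha<1$, and $\gamma_*<\delta$ exactly when $\alpha>0$.

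**Theorem 1.** *Under Assumption 1, $D_n\doteq n^{\alpha}$.*

The proof is in Appendix A. Informally, a combination $v^T\bar Z$ can avoid the large directions of the trajectory at unsaturated frequencies, where it has spare degrees of freedom. At saturated frequencies it cannot, and each unit of energy costs $n$. Szegő's formula for the weight equal to $n$ on $S$ and to $1$ elsewhere gives $n^\alpha$. The vectors that avoid the large directions depend on the trajectory, so $K$ cannot be replaced by its expectation.

### 3.2 Underparametrized Asymptotics

**Theorem 2.** *Under Assumption 1,*
$$R_p\doteq n\quad\text{if }0<\gamma<\gamma_*,\qquad\qquad R_p\doteq n^{\alpha}\quad\text{if }\gamma_*<\gamma<1 .$$

The proof is in Appendix C. When $\alpha<1$, the first descent is a drop by the factor $n^{1-\alpha+o(1)}$ at $p\approx\gamma_*n$. If also $\alpha>0$, it occurs while the representation is too narrow either to interpolate the targets or to encode the whole hidden state.

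### 3.3 Overparametrized Asymptotics

**Theorem 3.** *Under Assumption 1, $R_p\doteq n^\alpha$ for every $\gamma>1$.*

This is also proved in Appendix C. Once the model has passed the critical size, further width in the proportional regime does not change the exponent.

### 3.4 Minimax Asymptotics

The next theorem shows that no other method improves on $n^\alpha$. It also supplies the lower bound $n^{\alpha-o(1)}$ in Theorems 2 and 3.

**Theorem 4.** *Let $A_0\in O(d)$ satisfy Assumption 1, and let $A=O^TA_0O$ with $O$ Haar distributed on $O(d)$. For every $\nu>0$ and every sequence of predictors, which may depend on $A_0$,*
$$\mathbb P\big(R(\hat y)\ge n^{\alpha-\nu}\big)\to1 .$$

The proof is in Appendix B. The last theorem needs no assumption on the eigenvalues.

**Theorem 5.** *Let $\bar\alpha=\min(\delta,1)$ and $\nu>0$.*

*(a) If $\gamma>\bar\alpha$ and $\gamma\ne1$, then $\sup_{A\in O(d)}\mathbb P_A\big(R_p> n^{\bar\alpha+\nu}\big)\to0$.*

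*(b) For every sequence of predictors, $\sup_{A\in O(d)}\mathbb P_A\big(R(\hat y)\ge n^{\bar\alpha-\nu}\big)\to1$.*

The proof is in Appendix D.

**Remark.** Theorem 1 of Luo, Wang and Huang gives the limit $\mathrm{Tr}(\Sigma_\epsilon)\gamma/(1-\gamma)$ with no condition on $A$, where $\Sigma_\epsilon$ is the residual covariance of $y$ given $x$. This formula does not extend to $d$ proportional to $n$.

To see this, take $W=I_d$ and $\delta<1$. Then $\mathrm{Tr}(\Sigma_\epsilon)\le2d$, and their reference prediction $\mathbb E[y_n\mid x_n]$ is within $O(\sqrt d)$ of $z_nA$ w.h.p. The formula would therefore make $R$ bounded in probability. But the law of this head's risk is invariant under orthogonal conjugation of $A$, so Theorem 4 gives $R\ge n^{\alpha-\nu}$ w.h.p.

## 4 Examples

We report no simulations. The following cases are computed from the theorems.

**Evenly spread eigenvalues.** The cyclic permutation matrix has $\rho=1$. The optimal exponent is $1$ for $\delta>1$ and $0$ for $\delta<1$, and $\gamma_*=\min(1,\delta)$. Here a global count of dimensions gives the right answer.

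**A sloped density.** Let $\rho(\theta)=2\theta/\pi$ and $\delta>1/2$. Then
$$\alpha=1-\frac1{2\delta},\qquad \gamma_*=1-\frac1{4\delta}.$$
For $d=n$, the risk falls from $n^{1+o(1)}$ to $n^{1/2+o(1)}$ at $p\approx3n/4$.

**Learning curves.** With $n\approx xd$, the optimal exponent is $\mu\{\rho>x\}$ for all but countably many $x$. The learning curve on this logarithmic scale is thus the distribution function of the eigenvalue density. Its area is the same for every $\rho$:
$$\int_0^\infty\mu\{\rho>x\}\,dx=1 .$$
Concentrating the eigenvalues lowers the exponent for short texts and keeps it positive for longer ones.

## 5 Conclusion

For orthogonal hidden dynamics, the eigenvalue density determines both the next-token risk and the model size needed to attain it. The least squares head has the optimal exponent beyond a critical width, which can lie strictly below the interpolation threshold.

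The results determine exponents only, and they do not cover $\gamma=\gamma_*$ or $\gamma=1$. The noise is Gaussian, and the critical width is proved for a Gaussian representation. Theorem 5 rules out bounded minimax risk when $n$ is proportional to $d$, but it does not say how fast $n/d$ must grow to achieve it.

# Appendix

A bound on a random quantity with error $o(\log n)$ means that, for each $\nu>0$, it holds w.h.p. with error $\nu\log n$, simultaneously for all the vectors named. Factors $n^{o(1)}$ are read in the same way.

We use the following standard facts. For the first three, see Vershynin (2018).

**(F1)** The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$.

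**(F3)** A ball of radius $r$ in $\mathbb R^k$ is covered by at most $(3r/r')^k$ balls of radius $r'\le r$. Its unit sphere contains at least $e^{ck}$ points at mutual distance at least $1/2$.

**(F4)** (Tropp, 2012.) A centered $N\times d$ matrix $M$ with jointly Gaussian entries satisfies $\mathbb P(\|M\|\ge t)\le(N+d)e^{-t^2/(2s^2)}$, where $s^2=\max(\|\mathbb EMM^T\|,\|\mathbb EM^TM\|)$.

**(F5)** If $g\sim N(0,\Sigma)$ in $\mathbb R^k$ and $\Lambda\ge1$, then
$$\mathbb P(|g|\le\Lambda\sqrt n)\le e^{n/2}\,\mathbb Ee^{-|g|^2/(2\Lambda^2)}\le e^{n/2}\Lambda^k\det(I+\Sigma)^{-1/2}.$$

Since $z_t\sim N(0,(t+1)I_d)$, we also have $\frac12\le |z_t|^2/((t+1)d)\le2$ for all $t\le n$, w.h.p.

## A Proof of Theorem 1

### A.1 Frequency blocks

Let $N\in\{n,n+1\}$. Identify $v\in\mathbb R^N$ with the polynomial $v(\omega)=\sum_tv_t\omega^t$. Let $\Omega_b$ be the set of $N$-th roots of unity with argument in $I_b\cap(0,\pi)$.

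Let $\Pi_b$ be the orthogonal projection onto the real vectors $v$ that vanish at all $N$-th roots of unity outside $\Omega_b\cup\overline{\Omega_b}$ and satisfy $\sum_{\omega\in\Omega_b}v(\omega)=0$. These projections are mutually orthogonal, and Parseval's identity gives
$$m_b:=\operatorname{rank}\Pi_b=\frac NJ+O(1),\qquad |\Pi_bv|^2=\frac2N\min_{\beta\in\mathbb C}\sum_{\omega\in\Omega_b}|v(\omega)-\beta|^2 .$$

Let $P_b$ project $\mathbb R^d$ onto the invariant subspace of $A$ with angles in $I_b$. Its rank is $k_b$. For a set $\mathcal T$ of blocks, $\Pi_{\mathcal T}$ and $P_{\mathcal T}$ denote the corresponding sums. For a column $a\in\mathbb R^d$, let $a_j$ be its coordinates in a unitary eigenbasis of $A$. Put
$$v^{[s]}(\zeta)=\sum_{t=s}^{N-1}v_t\zeta^{t-s},\qquad q(v,\theta)=\sum_{s=0}^{N-1}|v^{[s]}(e^{i\theta})|^2,\qquad \Delta_b(\theta)=\operatorname{dist}(\theta,I_b)+\frac\pi J .$$

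**Lemma 2.** *For every $A\in O(d)$, all real $v,a$, and all $\theta\in[0,\pi]$,*
$$\operatorname{Var}(v^TZ_Na)=\sum_j|a_j|^2q(v,\theta_j),\qquad q(v,\theta)\ge\frac12\sum_b\frac{|\Pi_bv|^2}{\Delta_b(\theta)^2}.$$

*Proof.* The first statement follows from $v^TZ_Na=\sum_s\varepsilon_sv^{[s]}(A)a$ and the evenness of $q(v,\cdot)$. For the second, put $\zeta=e^{i\theta}$. Polynomial division gives
$$v(\omega)-v(\zeta)=(\omega-\zeta)Q(\omega),\qquad Q(\omega)=\sum_{s\ge1}v^{[s]}(\zeta)\,\omega^{s-1}. \tag{2}$$
Since $|\omega-\zeta|\le\Delta_b(\theta)$ on $\Omega_b$,
$$q(v,\theta)\ge\frac1N\sum_{\omega^N=1}|Q(\omega)|^2\ge\frac1N\sum_b\sum_{\omega\in\Omega_b}\frac{|v(\omega)-v(\zeta)|^2}{\Delta_b(\theta)^2}.$$
The formula for $|\Pi_bv|^2$ finishes the proof. ∎

Define positive numbers $\sigma_b(v)$ and $\tau_b(a)$ by
$$\sigma_b(v)^2=1+\inf_{\theta\in I_b}q(v,\theta),\qquad \tau_b(a)^2=1+\frac12\sum_j\frac{|a_j|^2}{\Delta_b(\theta_j)^2}.$$
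Let $\sigma(v)$ and $\tau(a)$ be the step functions with these values on $I_b$. For $|v|,|a|\le2$, they take values in $[1,Cn]$. Lemma 2 gives
$$I+\operatorname{Cov}(Z_N^Tv)\succeq\sum_b\sigma_b(v)^2P_b,\qquad |\Pi_bv|\le\frac{5\sigma_b(v)}J, \tag{3}$$
$$I+\operatorname{Cov}(Z_Na)\succeq\sum_b\tau_b(a)^2\Pi_b,\qquad |P_ba|\le\frac{5\tau_b(a)}J. \tag{4}$$

Set $L=(d/J)\log n$. Then $L\to\infty$ and $L=n^{o(1)}$.

**Lemma 3.** *Under Assumption 1(1), w.h.p. $\|Z_N\|\le Ln$. Fix $\eta>0$, and let $\mathcal T,\mathcal T'$ be deterministic sets of blocks at distance at least $\eta$ from each other. Then w.h.p.*
$$\|\Pi_{\mathcal T}Z_NP_{\mathcal T'}\|\le C_\eta\sqrt n .$$

*Proof.* We have $\mathbb EZ_N^TZ_N\preceq N^2I$. For the other Gram matrix, we use Gallagher's large sieve argument. Every smooth $f$ satisfies
$$\sup_{I_b}|f|^2\le\frac J\pi\int_{I_b}|f|^2d\theta+2\int_{I_b}|ff'|\,d\theta .$$
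Apply this to $f(\theta)=v^{[s]}(e^{i\theta})$. Summing over $b$ and using Parseval gives $\sum_b\sup_{I_b}|f|^2\le CN|v|^2$. Since $k_b\le Cd/J$,
$$\mathbb E|Z_N^Tv|^2=\sum_jq(v,\theta_j)\le C(d/J)N^2|v|^2 .$$
Now (F4) proves the first claim.

For the second, let $v$ be a unit vector in the range of $\Pi_{\mathcal T}$. Let $\zeta=e^{i\theta}$ with $\theta$ in a block of $\mathcal T'$. Fourier inversion and a geometric sum give
$$v^{[s]}(\zeta)=\frac1N\sum_\omega\frac{v(\omega)\,\bar\omega^{s}}{1-\zeta\bar\omega}-\frac{\zeta^{N-s}}N\sum_\omega\frac{v(\omega)}{1-\zeta\bar\omega},$$
where $\omega$ runs over $\Omega_b\cup\overline{\Omega_b}$ for $b\in\mathcal T$. All denominators have modulus at least $c\eta$.

By Parseval, the squared moduli of the first term sum over $s$ to at most $C_\eta$. On each $\Omega_b$ and each $\overline{\Omega_b}$, the values $v(\omega)$ sum to zero, while $(1-\zeta\bar\omega)^{-1}$ oscillates by at most $C_\eta/J$. The second term therefore has modulus at most $C_\eta/J$. As $N/J^2\to0$, we get $q(v,\theta)\le C_\eta$.

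Thus $\operatorname{Var}(v^TZ_Na)\le C_\eta$ for unit vectors $v,a$ in the two ranges. A union bound over $1/4$-nets of the two spheres proves the claim. ∎

### A.2 Localization

The next lemma turns the local count of dimensions into a statement about every approximate null vector of the trajectory.

**Lemma 4.** *Under Assumption 1(1),*
$$\int_{\{\delta\rho>1\}}\log\sigma(v)\,d\mu=o(\log n)\quad\text{for all } |v|\le1 \text{ with } |Z_N^Tv|\le\sqrt d,$$
$$\int_{\{\delta\rho<1\}}\log\tau(a)\,d\mu=o(\log n)\quad\text{for all } |a|\le1 \text{ with } |Z_Na|\le\sqrt d.$$

*Proof.* Fix a finite union of intervals $T$ and a number $\eta>0$. Let $\mathcal T$ be the blocks contained in $T$, and let $\mathcal T'$ be those at distance at least $\eta$ from $T$. The projection $\Pi_{\rm rest}=I-\Pi_{\mathcal T}-\Pi_{\mathcal T'}$ has rank $m_{\rm rest}\le(C_T\eta+o(1))n$.

*Cells.* Partition the unit ball of $\mathbb R^N$ deterministically in three steps.

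1. Record the profile $\ell_b=\lfloor\log_2\sigma_b(v)\rfloor$, $b\in\mathcal T$.
2. Locate each $\Pi_bv$, $b\in\mathcal T$, in a ball of radius $10/J$.
3. Locate $\Pi_{\rm rest}v$ in a ball of radius $n^{-1/2}$.

There are at most $(C\log n)^J$ profiles. By (3) and (F3), the number of cells with a given profile is at most
$$(3\sqrt n)^{m_{\rm rest}}\prod_{b\in\mathcal T}(3\cdot2^{\ell_b})^{m_b}.$$
Choose a representative $v'$ in each nonempty cell. On the events of Lemma 3, every $v$ in that cell satisfies
$$|P_{\mathcal T}Z_N^T(v-v')|\le Ln\Big(\frac{20}{\sqrt J}+\frac2{\sqrt n}\Big)+2C_\eta\sqrt n .$$
The last term accounts for $\Pi_{\mathcal T'}(v-v')$, which was not discretized. For large $n$, the inequality $|Z_N^Tv|\le\sqrt d$ therefore implies $|P_{\mathcal T}Z_N^Tv'|\le L^2\sqrt n$.

*Union bound.* By (3) and (F5), this last event has probability at most
$$e^{n/2}L^{2d}\prod_{b\in\mathcal T}2^{-\ell_bk_b}.$$
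Sum this bound over all cells whose profile satisfies
$$(\log2)\sum_{b\in\mathcal T}(k_b-m_b)\ell_b\ge(m_{\rm rest}+\eta n)\log n .$$
The total is at most $\exp(-\eta n\log n+o(n\log n))$. So w.h.p. no admissible $v$ has such a profile.

Uniformly in $b$, we have $k_b-m_b=(n/J)(\delta\rho_d-1+o(1))$, with $\rho_d$ evaluated on $I_b$. Also $0\le\log\sigma(v)\le\log(Cn)$. Hence, w.h.p., every admissible $v$ satisfies
$$\int_T(\delta\rho-1)\log\sigma(v)\,d\mu\le\big((C_T+1)\eta+o(1)\big)\log n .$$

Let $\eta\to0$, and then approximate $S$ in measure by $T$. This gives $\int_S(\delta\rho-1)\log\sigma(v)\,d\mu=o(\log n)$. For each $\kappa>0$, it follows that
$$\int_S\log\sigma(v)\,d\mu\le\kappa^{-1}o(\log n)+\mu\{1<\delta\rho<1+\kappa\}\log(Cn).$$
Letting $\kappa\to0$ proves the first statement.

For the second, exchange $(Z_N^T,\Pi_b,m_b,\sigma_b)$ with $(Z_N,P_b,k_b,\tau_b)$ and use (4). The projection $I-P_{\mathcal T}-P_{\mathcal T'}$ has rank at most $(C_T\eta+o(1))n$ because $\rho_d$ is bounded. The same argument bounds $\int_T(1-\delta\rho)\log\tau(a)\,d\mu$, and we let $T$ approximate $\{\delta\rho<1\}$. ∎

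### A.3 Proof of Theorem 1: Lower bound

Take $N=n+1$. Let $v_*$ be the minimizer in Lemma 1, and put $f=v_*/\sqrt{D_n}$. Then $|f|\le1$ and $|\bar Z^Tf|\le\sqrt d$, so Lemma 4 applies to $f$.

For each $b$, apply (2) to $f$ at a minimizer of $q(f,\cdot)$ in the closure of $I_b$. The coefficient vector of $Q$ has norm at most $\sigma_b(f)$. Thus $|Q|\le\sqrt n\,\sigma_b(f)$ and $|Q'|\le n^{3/2}\sigma_b(f)$ on the unit circle. Since $f'=Q+(\omega-\zeta)Q'$,
$$\frac{|f'(e^{i\theta})|}n\le n^{-1/2}\Big(1+\frac{\pi n}J\Big)\sigma_b(f),\qquad\theta\in I_b .$$

The real polynomial $f'/n$ has leading coefficient $D_n^{-1/2}$ and $L^2(\mu)$ norm at most $1$. Jensen's formula gives
$$-\tfrac12\log D_n\le\int\log\frac{|f'(e^{i\theta})|}n\,d\mu .$$
The integral over $S^c$ is at most $1$, because $\log x\le x$. The integral over $S$ is at most $-\frac\alpha2\log n+o(\log n)$ by Lemma 4. Therefore
$$\log D_n\ge\alpha\log n-o(\log n). \tag{5}$$
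This bound uses only part (1) of Assumption 1.

### A.4 Proof of Theorem 1: Upper bound

Take $N=n$. For $a\in\mathbb R^d$, define
$$g_a(\theta)=|(I-\omega A)^{-1}a|,\qquad \omega=(1-1/n)e^{i\theta}.$$
For $\theta\in I_b$, we have $|1-\omega\zeta_j|\ge c(|\theta-\theta_j|+1/n)\ge c'(J/n)\Delta_b(\theta_j)$. Together with Parseval, this gives
$$g_a\le C\frac nJ\,\tau(a),\qquad \int g_a^2\,d\mu\le n|a|^2. \tag{6}$$

**Lemma 5.** *Fix $C_0$. For any sequence $A\in O(d)$, w.h.p. every $a\neq0$ with $|Za|\le C_0\sqrt n$ satisfies*
$$\log\frac{|z_na|}{\sqrt n}\le\int\log(1+g_a)\,d\mu+\log\log n .$$

*Proof.* On the open unit disc, define
$$F(\omega)=\frac{z_n(I-\omega A)^{-1}a}{\sqrt n},\qquad H_a(\omega)=\frac1{\sqrt n}\sum_{t=0}^n\omega^t\varepsilon_t(I-\omega A)^{-1}a,\qquad h(\omega)=\frac1{\sqrt n}\sum_{t=0}^{n-1}\omega^tz_ta .$$
Summing the recursion for $z_t$ gives $\omega^nF=H_a-h$. All $L^2(\mu)$ norms below are taken on $|\omega|=1-1/n$. There $|\omega^n|\ge1/4$ and $\|h\|_2\le C_0$.

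We claim that w.h.p. $\|H_a/g_a\|_2\le C\sqrt{\log n}$ for all $a\ne0$. By homogeneity, assume $|a|=1$. Let $E$ be the matrix with rows $\varepsilon_0,\dots,\varepsilon_n$.

For fixed $a$, the quantity $\|H_a/g_a\|_2$ is a seminorm in $E$. By Cauchy–Schwarz and Parseval, it is at most $\|E\|_F/\sqrt n$. Its mean square is at most $2$. By (F2), it exceeds $2+t$ with probability at most $e^{-nt^2/2}$. Taking $t=C\sqrt{\log n}$ allows a union bound over an $n^{-2}$-net of the sphere.

The map $a\mapsto(I-\omega A)^{-1}a/g_a$ is $4n$-Lipschitz on the sphere, and $\|E\|_F\le Cn$ w.h.p. Passing from the net to the sphere therefore costs $O(n^{-1/2})$. This proves the claim.

Finally, $|F|\le4(1+g_a)(|H_a|/g_a+|h|)$ on the circle, and $|F|$ is even in $\theta$. Subharmonicity of $\log|F|$ and concavity of the logarithm give
$$\log|F(0)|\le\int\log(1+g_a)\,d\mu+\log\big(C\sqrt{\log n}\big),$$
which implies the lemma. ∎

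Now set
$$a_*=\sqrt{\frac d{D_n-1}}\;(dI+Z^TZ)^{-1}z_n^T .$$
Direct calculation gives
$$d|a_*|^2+|Za_*|^2=d,\qquad (z_na_*)^2=d(D_n-1). \tag{7}$$
So Lemmas 4 and 5 both apply to $a_*$.

By Assumption 1(2), $S^c$ equals $\{\delta\rho<1\}$ up to a null set. Hence $\int_{S^c}\log(1+g_{a_*})\,d\mu=o(\log n)$ by (6). By concavity and (6), the integral over $S$ is at most $\alpha\log(1+\sqrt n|a_*|)+O(1)$. Therefore
$$\tfrac12\log(D_n-1)\le\alpha\log\big(1+\sqrt n\,|a_*|\big)+o(\log n). \tag{8}$$
Since $|a_*|\le1$, inequalities (5) and (8) prove Theorem 1. ∎

## B Proof of Theorem 4

Theorems 2 and 3 rely on Theorem 4, so we prove it first.

### B.1 Well-explored and poorly explored directions

**Lemma 6.** *Under Assumption 1(1), $\|K\|\le n^{1+o(1)}$. For fixed $\eta,\nu\in(0,1)$, w.h.p.:*

*(a) at most $(\gamma_*+\eta)n$ eigenvalues of $K$ exceed a constant $C_\eta$;*

*(b) at least $(\gamma_*-\eta)n$ eigenvalues of $K$ are at least $n^{1-\nu}$.*

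*Proof.* The norm bound follows from Lemma 3.

For (a), let $T$ be a finite union of intervals approximating $S$. Define $\mathcal T,\mathcal T'$ as in Lemma 4, with separation $\eta'$. The rank of $\bar Z-\Pi_{\mathcal T'}\bar ZP_{\mathcal T}$ is at most
$$\operatorname{rank}(I-\Pi_{\mathcal T'})+\operatorname{rank}(I-P_{\mathcal T})\le n\Big(\mu(T)+\delta\int_{T^c}\rho\,d\mu+C_T\eta'+o(1)\Big).$$
Since $\gamma_*=\mu(S)+\delta\int_{S^c}\rho\,d\mu$, this is at most $(\gamma_*+\eta)n$ for suitable $T$ and $\eta'$. Lemma 3 bounds $\|\Pi_{\mathcal T'}\bar ZP_{\mathcal T}\|$ by $C\sqrt n$, which proves (a).

For (b), successive rank-one updates give $\det K=\prod_{t=0}^nD_t$, with every $D_t\ge1$. For fixed $x\in(0,1)$, apply (5) with $\lfloor xn\rfloor$ in place of $n$. It shows that
$$\Big(\mu\{\delta\rho>x\}-\frac{\log D_{\lfloor xn\rfloor}}{\log n}\Big)_+\to0$$
in probability. These variables lie in $[0,1]$, so their integral over $x$ tends to zero in mean. Since $\int_0^1\mu\{\delta\rho>x\}\,dx=\gamma_*$,
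$$\log\det K\ge(\gamma_*-o(1))\,n\log n .$$
If (b) fails, then the norm bound and (a), with $\nu\eta/2$ in place of $\eta$, give
$$\frac{\log\det K}{n\log n}\le\gamma_*-\eta+\Big(\eta+\frac{\nu\eta}2\Big)(1-\nu)+o(1)\le\gamma_*-\frac{\nu\eta}2+o(1).$$
Thus (b) holds w.h.p. ∎

**Lemma 7.** *Suppose Assumption 1 holds and $\alpha>0$. Fix $\nu>0$, and let $P$ project onto the eigenvectors of $Z^TZ$ with eigenvalue at most $n^\nu d$. Then $|z_nP|^2\ge d\,n^{\alpha-o(1)}$.*

*Proof.* Comparing (5) and (8) gives $|a_*|\ge n^{-o(1)}$. By (7), $|(I-P)a_*|^2\le n^{-\nu}$. Hence $|Pa_*|\ge n^{-o(1)}$. The definition of $a_*$ gives
$$|Pa_*|^2\le\frac{|z_nP|^2}{d(D_n-1)},$$
and (5) completes the proof. ∎

### B.2 The posterior cannot locate the next token

Since $R\ge1$, we may assume $\alpha>0$. Fix $0<\nu<\alpha/9$. The events in Lemmas 6 and 7 are invariant under orthogonal changes of basis, so they hold w.h.p. under the prior on $A$.

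Let $V$ be the span of the eigenvectors of $\bar Z^T\bar Z$ with eigenvalue at most $n^\nu d$, and let $P$ project onto $V$. Both are functions of the data. Since $\gamma_*<\delta$, Lemma 6(a) gives $\dim V\ge cn$ w.h.p.

Put $z'=z_n(I-P)$. Then
$$|z_n-z'|\le\|\bar ZP\|\le\sqrt{n^\nu d}. \tag{9}$$
We have $z'A=z_{n+1}-\varepsilon_{n+1}-(z_n-z')A$. Lemma 7 with $n+1$ in place of $n$ applies to this $P$, since replacing $(n+1)^\nu$ by $n^\nu$ does not affect its proof. Hence w.h.p.
$$|z'AP|\ge r:=\sqrt{d\,n^{\alpha-\nu}} .$$

Let $Z_+$ have rows $z_1,\dots,z_n$. The posterior of $A$ has density proportional to $e^{-\Phi(A)}$ with respect to the prior, where
$$\Phi(A)=\tfrac12\|Z_+-ZA\|_F^2+\tfrac12\|Y-ZA\|_F^2 .$$
The second term is omitted when $Y=Z_+$. Call a matrix $A$ in the support of the prior *typical* if
$$\|Z_+-ZA\|\le C_0\sqrt n,\qquad\|Y-ZA\|\le C_0\sqrt n,\qquad|z'AP|\ge r .$$
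For a large constant $C_0$, the true matrix is typical w.h.p.

Condition on the data and on the predictor's randomness, with $\dim V\ge cn$. Let $\mathcal B$ be the set of typical $A$ with $|\hat y-z'A|\le n^{-3\nu}r$. We show that $\mathcal B$ has exponentially small posterior mass. We may assume it is nonempty, in which case $\hat yP\neq0$.

*Many disjoint copies.* Put $e_0=\hat yP/|\hat yP|$ and $e(A)=z'AP/|z'AP|$. On $\mathcal B$ we have $|e(A)-e_0|\le2n^{-3\nu}$.

By (F3), there are unit vectors $b_1,\dots,b_m\in V\cap e_0^\perp$ at mutual distance at least $1/2$, with $m\ge e^{c'n}$. Let $O_i$ rotate $e_0$ towards $b_i$ through the angle $\phi=n^{-2\nu}$, and fix the orthogonal complement of their plane. Each $O_i$ fixes $z'$ and commutes with $P$, so
$$e(O_i^TAO_i)=e(A)\,O_i .$$
The points $e_0O_i$ are at mutual distance at least $\frac12\sin\phi>4n^{-3\nu}$. The sets $O_i^T\mathcal BO_i$ are therefore disjoint.

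*The copies have comparable mass.* For $A\in\mathcal B$, put
$$M=Z(O_i^TAO_i-A)=Z(O_i^T-I)AO_i+ZA(O_i-I).$$
The matrix $O_i-I=P(O_i-I)P$ has rank two and norm at most $\phi$. Moreover,
$$\|ZP\|\le\sqrt{n^\nu d},\qquad \|ZAP\|\le\|Z_+P\|+C_0\sqrt n\le C\sqrt{n^{1+\nu}} .$$
Thus $M$ has rank at most four and nuclear norm at most $C\phi\sqrt{n^{1+\nu}}=o(\sqrt n)$. Expanding the squares and using typicality gives
$$\Phi(O_i^TAO_i)\le\Phi(A)+o(n),$$
uniformly in $i$, in $A\in\mathcal B$ and in the data.

The prior is invariant under conjugation, and $O_i$ does not depend on $A$ once the data are fixed. Each copy therefore has posterior mass at least $e^{-o(n)}$ times that of $\mathcal B$. By disjointness, the mass of $\mathcal B$ is at most $e^{-c'n+o(n)}$.

Consequently, w.h.p. the true $A$ is typical and lies outside $\mathcal B$. By (9),
$$|\hat y-z_nA|\ge\sqrt d\,\big(n^{(\alpha-7\nu)/2}-n^{\nu/2}\big).$$
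So $R(\hat y)\ge n^{\alpha-7\nu}/4$ for large $n$. Since $\nu$ was arbitrarily small, Theorem 4 follows. ∎

## C Proof of Theorems 2 and 3

For orthogonal $O$, replace $(A,z_t,\xi_t,W)$ by $(O^TAO,z_tO,\xi_tO,O^TW)$. This preserves the features and the risk, and $O^TW$ has the law of $W$. The law of $R_p$ therefore depends only on the conjugacy class of $A$. Theorem 4 then gives $R_p\ge n^{\alpha-o(1)}$ for every $\gamma$.

Let $\bar X$ have rows $x_0,\dots,x_n$. Conditionally on $\bar Z$, its columns are independent $N(0,K)$ vectors. Hence $\bar X=K^{1/2}G$, where $G$ is standard Gaussian and independent of $\bar Z$. Likewise $X=K_0^{1/2}G_0$, where $K_0\succeq I$ is the leading $n\times n$ block of $K$.

Let $v=(-w,1)$ be the vector of the head, and let $v_*$ be the minimizer in Lemma 1. For $\gamma>\gamma_*$, Lemma 1 and Theorem 1 reduce the upper bound to showing $v^TKv\le CD_n$ w.h.p.

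### C.1 The case $\gamma>1$

Here $v$ minimizes $|\bar X^Tv|$ among vectors with last coordinate $1$. By (F1), w.h.p.
$$cn\,v^TKv\le|\bar X^Tv|^2\le|\bar X^Tv_*|^2\le Cn\,D_n .$$
This proves Theorem 3.

### C.2 The case $\gamma_*<\gamma<1$

Here $v$ is the shortest vector with last coordinate $1$ and $\bar X^Tv=0$.

Given $\bar Z$, we have $\bar X^Tv_*\sim N(0,D_nI_p)$, so $|\bar X^Tv_*|^2\le2pD_n$ w.h.p. The smallest singular value of $X$ is at least $c\sqrt n$ by (F1). Hence there is $w'$ with $X^Tw'=\bar X^Tv_*$ and $|w'|^2\le CD_n$. Comparing $v$ with $v_*-(w',0)$ gives $|v|^2\le CD_n$.

Choose $\eta>0$ with $\gamma_*+\eta<\gamma$. Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $C_\eta$. By Lemma 6(a), its rank is at most $(\gamma_*+\eta)n$. It is independent of $G$, so (F1) bounds $G^T$ below by $c\sqrt n$ on its range. Since $G^TK^{1/2}v=0$,
$$c\sqrt n\,|\Pi K^{1/2}v|\le|G^T(I-\Pi)K^{1/2}v|\le C\sqrt n\,|v| .$$
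Also $|(I-\Pi)K^{1/2}v|^2\le C_\eta|v|^2$. Thus $v^TKv\le C|v|^2\le CD_n$.

### C.3 The case $\gamma<\gamma_*$

Fix $0<\nu<1/5$. Now let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $n^{1-\nu}$. By Lemma 6, w.h.p. its rank $k$ is at least $(1+c)p$, and $\|K\|\le n^{1+\nu}$.

By interlacing, $K_0$ has at least $k-1$ eigenvalues that are at least $n^{1-\nu}$. Then (F1) gives $X^TX\succeq cn^{2-\nu}I$. Since $|x_n|^2\le Cn^2$ w.h.p.,
$$|v|^2=1+|x_nX^+|^2\le Cn^\nu .$$
Lemma 1 now gives $R_p\le Cn^{1+2\nu}$.

For the lower bound, let $e$ be the last coordinate vector of $\mathbb R^{n+1}$. From
$$n/2\le e^TKe\le n^{1+\nu}|\Pi e|^2+n^{1-\nu}$$
we get $|\Pi e|^2\ge n^{-\nu}/4$.

The vector $v$ is the orthogonal projection of $e$ onto $\ker\bar X^T$, divided by a number in $(0,1]$. Hence $|\Pi v|$ is at least the distance from $\Pi e$ to the column space of $\Pi\bar X=K^{1/2}\Pi G$.

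Given $\bar Z$, the column space of $\Pi G$ is a uniformly random $p$-dimensional subspace of the range of $\Pi$. As $k\ge(1+c)p$, the distance of any fixed vector in that range from this subspace is w.h.p. at least a constant times its norm. Applying this to $K^{-1/2}\Pi e$ gives
$$|\Pi v|^2\ge c\,n^{1-\nu}\,|K^{-1/2}\Pi e|^2\ge c'n^{-3\nu}.$$
It follows that
$$\frac1d|\bar Z^Tv|^2=v^TKv-|v|^2\ge cn^{1-4\nu}.$$
The other term in (1) satisfies $|w^T\Xi|^2/d\le Cn^\nu$, which is of smaller order. So $R_p\ge cn^{1-4\nu}$ w.h.p. Letting $\nu\to0$ completes the proof of Theorem 2. ∎

## D Proof of Theorem 5

### D.1 Upper bound

It suffices to treat an arbitrary sequence $A\in O(d)$. The matrix $K$ has at most $d$ eigenvalues different from $1$. So the argument of Section C.2 applies with $\delta$ in place of $\gamma_*$, and that of Section C.1 applies unchanged. They give $R_p\le CD_n$ w.h.p.

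Since $D_n\le1+|z_n|^2/d\le Cn$ w.h.p., it remains to prove $D_n\le n^{\delta+o(1)}$. Take $J=\lfloor d/\log d\rfloor$ and $N=n$. Inequalities (4) and (6), identity (7) and Lemma 5 hold without Assumption 1.

Let $\mathcal N$ be the set of points of $n^{-1}\mathbb Z^d$ with norm at most $2$. By comparison of volumes,
$$|\mathcal N|\le(Cn/\sqrt d)^d=\exp\big((\delta/2+o(1))\,n\log n\big).$$
For $a\in\mathcal N$ and any constant $C_0$, (4) and (F5) give
$$\mathbb P(|Za|\le C_0\sqrt n)\le C^n\prod_b\tau_b(a)^{-m_b}=\exp\Big(-n\int\log\tau(a)\,d\mu+o(n\log n)\Big).$$
By a union bound, every $a\in\mathcal N$ with $|Za|\le C_0\sqrt n$ satisfies $\int\log\tau(a)\,d\mu\le\frac\delta2\log n+o(\log n)$. By (6) and Lemma 5, every such $a$ satisfies
$$|z_na|\le n^{(1+\delta)/2+o(1)}. \tag{10}$$

Round the coordinates of $a_*$ independently and without bias to adjacent multiples of $1/n$. The result $a$ lies in $\mathcal N$. Averaging over the rounding,
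$$\mathbb E\,|\bar Z(a-a_*)|^2\le\|\bar Z\|_F^2/n^2\le Cn$$
w.h.p. Some rounding therefore has both $|Za|\le C_0\sqrt n$ and $|z_n(a-a_*)|\le C\sqrt n$. By (10) and (7),
$$d(D_n-1)=(z_na_*)^2\le n^{1+\delta+o(1)},$$
which proves (a).

### D.2 Lower bound

Fix $0<\kappa<\min(\delta,1)$. Let $A_0$ be a direct sum of planar rotations with angles equally spaced in $[0,\pi\kappa]$, adding one eigenvalue $1$ if $d$ is odd. Assumption 1 holds with $J=\lfloor d/\log d\rfloor$ and $\rho=\kappa^{-1}\mathbf 1_{[0,\pi\kappa]}$, and $\alpha=\kappa$.

The supremum over $A$ is at least the average over the conjugacy class of $A_0$. Choosing $\kappa>\bar\alpha-\nu$ and applying Theorem 4 proves (b). ∎
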